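# Optimal Robust Estimators for Reversible Diffusions under the Exact Bias Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve Hampel's optimality problem for a stationary reversible diffusion observed with a fixed time step, when the constraint is the exact linearized bias under stationary contamination of the law of two consecutive observations. Earlier optimality results constrain the supremum of the conditional influence function, which is only an upper bound for this bias. We assume a positive transition density and square integrable scores with nonsingular information. The parameter may have any dimension $p$ and may enter both drift and volatility. For every bound above an explicit sharp threshold, the optimal conditional influence function exists and is unique. It is obtained by clipping only the time-symmetric part of the centered score. Under a spectral gap, a simple algorithm converges to it. If, in addition, the score of the pair charges no hyperplane, a self-standardized version exists for every bound larger than $\sqrt p$. Under two growth conditions on the scores, the solution has a strictly smaller trace of the asymptotic covariance than every estimator whose conditional influence function obeys the same bound. It thus improves on the optimal estimator of La Vecchia and Trojani (2010). We verify all conditions for Ornstein–Uhlenbeck and trigonometric diffusions.

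**MSC:** 60G10, 60J60, 62F35, 62M05

**Keywords:** Diffusion processes, Hampel's problem, Influence Function, M-Estimators, Time Reversibility.

## 1 Introduction

This paper determines the best trade-off between variance and first order bias for estimators of reversible diffusions that are based on pairs of consecutive observations. For i.i.d. data, the maximal linearized bias is the supremum of the Influence Function (IF), and optimal estimators clip the score; see Krasker and Welsch (1982), Stefanski et al. (1986), Hampel et al. (1986) and Rieder (1994). For time series, Künsch (1984) observes that the IF is determined only up to terms of the form $g(X_i)-g(X_{i-1})$. He singles out the conditional version $IF^c$ and derives optimal estimators for autoregressions under a bound on $IF^c$. Mancini et al. (2005) treat dynamic location and scale models in the same way.

La Vecchia and Trojani (2010), henceforth LT, carry this program over to discretely observed diffusions. Their Proposition 4 gives existence and uniqueness of $IF^c$, under conditions that imply a spectral gap. Their Proposition 6 shows that the clipped and conditionally centered score minimizes a trace of the asymptotic covariance under a bound on $IF^c$, provided that its defining equations can be solved. Yoshida (1988) had earlier studied continuous observation. More recent work, such as Lee and Song (2013), Barick (2026) and Nakagawa and Shimizu (2026), proposes estimators based on robust divergences. The last of these papers again assesses robustness through $IF^c$.

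The purpose of a bound on $IF^c$ is to control the bias over a neighborhood of stationary contaminations. However, the terms $g(X_i)-g(X_{i-1})$ can enlarge $IF^c$ without producing any bias. We keep the model, the neighborhood and the trace criterion of LT, and we constrain the bias itself. This enlarges the class of competitors. To our knowledge, the resulting problem has not been solved before for a fixed time step.

The solution rests on the time reversibility of stationary scalar diffusions. Let $z$ be the centered and rescaled transition score, let $z^s$ and $z^a$ be its symmetric and antisymmetric parts under an exchange of the two observations, and let $h_b$ be Huber's clipping function. The estimating function of LT is $h_b(z)$. We show that the optimal one is
$$h_b(z^s)+z^a .$$
Our main result, Proposition 6, proves existence, uniqueness and optimality for every bound above a sharp threshold. It needs a positive transition density and square integrable scores with nonsingular information, but no spectral gap. Proposition 7 treats the self-standardized problem. Proposition 9 and Corollary 10 show that the gain over LT is strict under growth and nondegeneracy conditions on the scores.

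Several tools are borrowed. The variance reduction by symmetrization for reversible chains is due to Greenwood and Wefelmeyer (1999). The condition in our Proposition 4 is that of Kipnis and Varadhan (1986). The threshold in Proposition 6 is the classical minimal sensitivity (see Rieder, 1994, Chapter 5), computed for the law of a pair. Fixed point arguments for a standardizing matrix go back to Maronna (1976).

Section 2 describes the model and the exact sensitivity. Section 3 derives the optimal estimators, compares them with those of LT and gives an algorithm. Section 4 treats two examples, and Section 5 concludes. The Appendix contains the proofs.

## 2 Infinitesimal Robustness and Time Reversal

We observe $X_i:=X(i\Delta)$, $i=0,\dots,n$, where $\Delta>0$ is fixed and $X$ is a diffusion on $\mathcal S=(l,r)$ that solves
$$dX(t)=\alpha(X(t),\theta)\,dt+\sigma(X(t),\theta)\,dW(t),\qquad \theta\in\Theta\subset\mathbb R^p. \tag{2.1}$$
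As in LT, optimality is a property of influence functions at a given parameter $\theta_0$, which we drop from the notation. We do not study the regularity in $\theta$ that is needed for consistency and asymptotic normality of the roots of estimating equations.

### 2.1 Setting

Let $P$ be the law of $(X_0,X_1)$, $\mu$ the invariant law, and $Tv(x):=E[v(X_1)|X_0=x]$. For Borel functions $k$ on $\mathcal S^2$ and $g$ on $\mathcal S$, we write
$$k^s(x,y):=\tfrac12\{k(x,y)+k(y,x)\},\qquad k^a:=k-k^s,$$
$$g_0(x,y):=g(x),\qquad g_1(x,y):=g(y),\qquad \delta g:=g_1-g_0 .$$
The Euclidean norm is $|\cdot|$, the norm of $L_2(P)$ is $\|\cdot\|$, and a prime denotes transposition.

**Assumption 1** *(I.) For $\theta$ near $\theta_0$, the process is stationary and time reversible, with positive invariant density $m_\theta(x)$ and positive transition density $p_\theta(y|x)$. (II.) The scores $\zeta(x):=\nabla_\theta\log m_\theta(x)$ and $\ell(x,y):=\nabla_\theta\log p_\theta(y|x)$ exist at $\theta_0$ and are square integrable. Moreover, $E\zeta=0$, $E[\ell|X_0]=0$, and $\mathcal I:=E[\ell\ell']$ is nonsingular.*

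Condition (I.) holds for every stationary ergodic diffusion (2.1) with the regularity required by LT, because the transition density with respect to the speed measure is positive and symmetric; see Itô and McKean (1965). Since $m_\theta(x)p_\theta(y|x)$ is symmetric for all $\theta$, the score of the pair,
$$L(x,y):=\zeta(x)+\ell(x,y),$$
is symmetric. It is centered and has a nonsingular covariance matrix. The next assumption is used only where indicated.

**Assumption 2** *(I.) There is a constant $C$ such that $\mathrm{Var}_\mu(v)\le C\|\delta v\|^2$ for all $v\in L_2(\mu)$. (II.) $P(u'L=c)=0$ for all $u\ne0$ and $c\in\mathbb R$.*

Condition (I.) says that $T$ has a spectral gap. It follows from Assumption 1 of LT; see Genon-Catalot et al. (2000). Condition (II.) holds whenever $L$ is real analytic.

### 2.2 Influence Functions and Exact Sensitivity

Let $\mathcal M$ be the set of two-dimensional marginals of stationary processes on $\mathcal S$, that is, of laws on $\mathcal S^2$ with equal marginals. The neighborhoods of LT consist of the laws $(1-\epsilon)P+\epsilon\nu$ with $\nu\in\mathcal M$. An estimator with IF $k$ has linearized bias $\epsilon\int k\,d\nu$.

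**Definition 3** *(I.) A Martingale Estimating Function (MEF) is a square integrable $\psi:\mathcal S^2\to\mathbb R^p$ with $E[\psi|X_0]=0$. (II.) An IF is a square integrable $k:\mathcal S^2\to\mathbb R^p$ with $Ek=0$ and $E[kL']=I_p$. A conditional version of $k$ is a MEF $k^c=k+\delta g$ with $g$ Borel. (III.) Given a positive definite matrix $\Omega$, the exact sensitivity of $k$ is*
$$\gamma_\Omega(k):=\sup\Big\{\Big|\Omega^{1/2}\!\int k\,d\nu\Big| :\ \nu\in\mathcal M,\ k\in L_1(\nu)\Big\}.$$

The condition $E[kL']=I_p$ is the differentiated form of Fisher consistency. For a MEF it reads $E[k\ell']=I_p$. Replacing $\theta$ by $R\theta$, where $R'R=\Omega$, replaces $k$ by $Rk$ and $\ell$ by $R'^{-1}\ell$. We can therefore take $\Omega=I_p$, and we then write $\gamma$.

**Proposition 4** *Let Assumption 1 hold, let $k$ be an IF, and put $u(x):=E[k^s|X_0=x]$. (I.) A conditional version exists if and only if*
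$$\sum_{j\ge0}\int u'\,T^ju\,d\mu<\infty. \tag{2.2}$$
*It is then unique, and $n^{-1/2}\sum_{i=1}^n k(X_{i-1},X_i)$ is asymptotically normal with covariance $V_k:=E[k^ck^{c\prime}]$. (II.) If (2.2) fails, then $n^{-1}E|\sum_{i=1}^n k(X_{i-1},X_i)|^2\to\infty$.*

Under a spectral gap, (2.2) always holds, which gives the existence statement in Proposition 4 of LT. We denote by $\mathcal K$ the class of IFs that satisfy (2.2). By (II.), it contains every IF with finite asymptotic variance, whether or not the estimator is conditionally unbiased.

**Proposition 5** *Let Assumption 1 hold and let $k\in\mathcal K$. (I.) We have $\gamma(k)\ge\gamma(k^s)=\sup|k^s|$, with equality if $k^a=\delta g$ for some Borel $g$. (II.) We have $k^s\in\mathcal K$ and $V_{k^s}\le V_k$. Equality holds if and only if $k^a=\delta g$ almost surely for some Borel $g$.*

Symmetrization therefore never increases the sensitivity or the covariance. It does not, in general, preserve a bound on the conditional version, so this improvement is not available in the class considered by LT.

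## 3 Optimal Robust Estimators

### 3.1 Estimators with Bounded Exact Sensitivity

For $b>0$, let
$$h_b(w):=w\min(1,b/|w|),\qquad \rho_b(w):=\max_{|v|\le b}\{v'w-\tfrac12|v|^2\}.$$
The function $\rho_b$ is Huber's convex loss, and $h_b$ is its gradient. Let $\mathcal D$ be the space of $\mu$-integrable $\tau:\mathcal S\to\mathbb R^p$ with $\|\delta\tau\|<\infty$. For a $p\times p$ matrix $A$ and $\tau\in\mathcal D$, define
$$z:=A\ell-\tau_0,\qquad \psi:=h_b(z^s)+z^a. \tag{3.1}$$
With $g:=(A\zeta+\tau)/2$, the symmetry of $L$ gives
$$z^s=AL-g_0-g_1,\qquad z^a=\delta g. \tag{3.2}$$
We determine $A$ and $\tau$ from
$$E[\psi|X_0]=0, \tag{3.3}$$
$$E[\psi\ell']=I_p. \tag{3.4}$$
These are the first order conditions for the convex functional
$$\Gamma(A,\tau):=E\big[\rho_b(z^s)+\tfrac12|z^a|^2\big]-\mathrm{tr}A .$$
Finally, let
$$b_0:=\max_{(A,a)\ne0}\frac{\mathrm{tr}A}{E|AL-a|},$$
where $a$ ranges over $\mathbb R^p$. The denominator is a norm of $(A,a)$, so the maximum is attained and $0<b_0<\infty$.

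**Proposition 6** *Let Assumption 1 hold.*

*(I.) The infimum of $\gamma(k)$ over $k\in\mathcal K$ equals $b_0$.*

*(II.) For every $b>b_0$, the functional $\Gamma$ attains its minimum, and every minimizer solves (3.3) and (3.4).*

*(III.) Let $(A,\tau)$ solve (3.3) and (3.4) for some $b>0$. Then $\psi\in\mathcal K$ is the conditional version of the bounded IF $f:=h_b(z^s)$. Moreover, $\gamma(\psi)=\gamma(f)\le b$ and $\Gamma(A,\tau)=-\frac12\mathrm{tr}V_\psi$. Every $k\in\mathcal K$ with $\gamma(k)\le b$ satisfies*
$$\mathrm{tr}V_k\ \ge\ \mathrm{tr}V_\psi+\|k^c-\psi\|^2. \tag{3.5}$$
*In particular, $\psi$ is the unique conditional influence function that minimizes $\mathrm{tr}V_k$ subject to $\gamma(k)\le b$.*

A conditional influence function bounded by $b$ has exact sensitivity at most $b$. Hence (3.5) covers all competitors admitted by LT. Since the terms $z^a=\delta g$ telescope, the estimator can be computed from the bounded equation
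$$\sum_{i=1}^n h_b\Big(\tfrac12\big\{z(X_{i-1},X_i;\theta)+z(X_i,X_{i-1};\theta)\big\}\Big)=0 .$$
Replacing one observation changes this sum by at most $4b$, which is the guarantee also available for $h_b(z)$.

### 3.2 Estimators with Bounded Self-Standardized Sensitivity

LT measure the bias in the metric of the estimator's own covariance. The exact counterpart of their sensitivity is $\gamma^*(k):=\gamma_{V_k^{-1}}(k)$. Accordingly, we replace (3.4) by
$$E[\psi\psi']=I_p. \tag{3.6}$$

**Proposition 7** *Let Assumption 1 hold.*

*(I.) If Assumption 2 also holds, then (3.3) and (3.6) have a solution for every $b>\sqrt p$.*

*(II.) For any solution, $D:=E[\psi\ell']$ is nonsingular, and $\bar k:=D^{-1}\psi$ belongs to $\mathcal K$ and satisfies $\gamma^*(\bar k)\le b$. Let $\bar V$ be its covariance. Then $\bar k$ is the unique conditional influence function that minimizes $\mathrm{tr}(V_k\bar V^{-1})$ subject to $\gamma_{\bar V^{-1}}(k)\le b$.*

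*(III.) If $k\in\mathcal K$, $\gamma^*(k)\le b$ and $V_k\le\bar V$, then $k^c=\bar k$. In particular, for $p=1$, $\bar k$ has the smallest variance subject to $\gamma^*(k)\le b$.*

Statements (II.) and (III.) are the optimality and admissibility properties that Proposition 6 and Corollary 7 (II.) of LT give for the exact score, now relative to the larger class. Statement (I.) supplies the solvability that LT assume for their equations.

### 3.3 Comparison with Bounded Conditional Influence

We next show that the larger class contains strictly better estimators.

**Assumption 8** *(I.) For one of the two endpoints of $\mathcal S$ and almost every $x$, $|\ell(x,y)|\to\infty$ as $y$ tends to that endpoint. (II.) The ratio $|\zeta(x)|/(1+E[\,|\ell|\,\big|X_0=x])$ is not essentially bounded.*

Condition (I.) describes a score that is unbounded at an endpoint. Condition (II.) requires an extreme state to be much more informative than a typical transition from that state.

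**Proposition 9** *Let Assumptions 1 and 8 hold. Every solution of (3.3) and (3.4) satisfies $P(|\psi|>b)>0$. Consequently, for $b>b_0$, every $k\in\mathcal K$ with $|k^c|\le b$ has $\mathrm{tr}V_k>\mathrm{tr}V_\psi$.*

**Corollary 10** *Let Assumptions 1, 2 (II.) and 8 hold, and let $b>\sqrt p$. Let $k\in\mathcal K$ be a MEF with $\sup k'V_k^{-1}k\le b^2$, for instance the conditional influence function of the estimator of LT. (I.) There is $\tilde k\in\mathcal K$ with $\gamma_{V_k^{-1}}(\tilde k)\le b$ and $\mathrm{tr}(V_{\tilde k}V_k^{-1})<p$. (II.) If $p=1$ and Assumption 2 (I.) also holds, the solution in Proposition 7 satisfies $\gamma^*(\bar k)\le b$ and $\bar V<V_k$.*

The criterion in (I.) is the one of Proposition 6 in LT, whose optimal value is $p$ when the exact score is used. For $p\ge2$, we claim a strict gain in this criterion only, not in the positive definite order.

**Remark 11** If the likelihood is unavailable, one can start from a symmetric, centered and square integrable approximation $L_\star$ of $L$. Put $\zeta_\star:=E[L_\star|X_0]$ and $\ell_\star:=L_\star-\zeta_\star$, and suppose that $E[\ell_\star\ell_\star']$ is nonsingular. The proof of Proposition 6 applies unchanged. It produces a bounded and exactly centered estimating function. As with the criterion $V_\star$ of LT, optimality then refers to the surrogate normalization $E[kL_\star']=I_p$.

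### 3.4 Algorithm

The following iteration needs one conditional expectation per step, as does the algorithm of LT.

1. Choose $A^{(0)}$ and $\tau^{(0)}\in L_2(\mu)$, for instance $A^{(0)}=\mathcal I^{-1}$ and $\tau^{(0)}=0$.
2. Compute $z^{(j)}$ and $\psi^{(j)}$ from (3.1).
3. Set
$$\tau^{(j+1)}:=\tau^{(j)}+E[\psi^{(j)}|X_0=\cdot\,],\qquad A^{(j+1)}:=A^{(j)}+\big(I_p-E[\psi^{(j)}\ell']\big)\mathcal I^{-1},$$
and return to Step 2.

**Proposition 12** *Let Assumptions 1 and 2 (I.) hold, let $b>b_0$, and let $z$ and $\psi$ correspond to a minimizer of $\Gamma$. Then $\|z\|<\infty$ and $\|\psi^{(j)}-\psi\|^2\le\|z^{(0)}-z\|^2/j$ for all $j\ge1$.*

## 4 Applications

### 4.1 The Ornstein–Uhlenbeck Process

Let $dX=-\beta(X-\xi)dt+\sigma dW$ with $\beta,\sigma>0$, and let $\theta$ be any nonempty subvector of $(\beta,\xi,\sigma)$. Put $\varrho:=e^{-\beta\Delta}$, $\omega^2:=\sigma^2/(2\beta)$ and
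$$Z:=\frac{X_0-\xi}{\omega},\qquad N:=\frac{X_1-\xi-\varrho(X_0-\xi)}{\omega\sqrt{1-\varrho^2}} .$$
These variables are independent and standard normal. The score has the form $\ell=c_1(X_0)N+c_2(N^2-1)$, where $c_2$ is constant and $c_1$ is affine. The function $c_1$ is constant when $\beta$ is known.

The information is nonsingular, $L$ is a polynomial, and $T$ has norm $\varrho$ on centered functions. Thus Assumptions 1 and 2 hold. For almost every $x$, $\ell(x,\cdot)$ is a nonconstant polynomial, which gives Assumption 8 (I.). If $\beta$ or $\sigma$ is unknown, $\zeta$ has degree two, while $E[|\ell|\,|X_0=x]=O(1+|x|)$. If only $\xi$ is unknown, $\zeta$ has degree one and $E[|\ell|\,|X_0]$ is constant. Assumption 8 (II.) holds in both cases, so Corollary 10 applies for every $\Delta$.

The gain can be large. Take $\theta=\log\sigma$, with $\beta$ and $\xi$ known. Then $\ell=N^2-1$ and $L=Z^2+N^2-2$. The variable $Z^2+N^2$ is exponential with mean 2, and its mean absolute deviation from the median is $2\log2$. Hence
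$$b_0=\frac1{2\log2}\approx0.721 .$$
Now let $q$ be the upper quartile and $\phi$ the density of the standard normal law. Every conditional influence function $k$ satisfies
$$1=E[k(N^2-q^2)]\le\sup|k|\;E|N^2-q^2|=4q\phi(q)\sup|k| ,$$
so that $\sup|k|\ge1.166$.

For the estimator of LT, this supremum is also the exact sensitivity. Indeed, its IF is a function of $N$, and every value of $N$ occurs at some point $(x,x)$, whose point mass lies in $\mathcal M$. Thus, for every $\Delta$, Proposition 6 gives optimal volatility estimators over the whole range $0.722\le b\le1.166$, which the estimators of LT cannot reach.

### 4.2 The Trigonometric Diffusion

The Monte Carlo study of LT uses $dX=-\theta\tan X\,dt+dW$ on $(-\pi/2,\pi/2)$. Let $\theta>1/2$. Here $m_\theta(x)\propto\cos^{2\theta}x$, so $\zeta(x)=2\log\cos x$ up to a constant. The eigenexpansion (see Kessler and Sørensen, 1999) is
$$\kappa_\theta(x,y):=\frac{p_\theta(y|x)}{m_\theta(y)}=\sum_{n\ge0}e^{-\Delta n(\theta+n/2)}\,e_n(\sin x)\,e_n(\sin y),$$
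where the $e_n$ are the orthonormal Gegenbauer polynomials. They satisfy
$$t\,e_n(t)=a_{n+1}e_{n+1}(t)+a_ne_{n-1}(t),\qquad a_n^2=\frac{n(n+2\theta-1)}{4(n+\theta)(n+\theta-1)} .$$
The quantities $a_n$, $1/a_n$ and $\partial_\theta a_n$ are bounded in $n\ge1$, locally uniformly in $\theta$. Hence $e_n$ and $\partial_\theta e_n$ grow at most exponentially in $n$ on bounded subsets of $\mathbb C$. It follows that $\kappa_\theta$ and $\partial_\theta\kappa_\theta$ are analytic in $(x,y)$ and continuous on the closed square.

The kernel $\kappa_\theta$ is also positive on the closed square. To see this, split $\Delta$ into three equal steps. The two outer kernels are probability densities with respect to $\mu$, also when they start from an endpoint, and the middle kernel is positive in the interior.

Therefore $\ell(x,y)=\zeta(y)+\partial_\theta\log\kappa_\theta(x,y)$, where the last term is bounded. Since $\kappa_\theta$ is bounded, so is $E[|\ell|\,|X_0]$. Assumptions 1, 2 and 8 follow. By Corollary 10 (II.), for every $\Delta$ and every $b>1$, the estimator of Proposition 7 has a strictly smaller asymptotic variance than the estimator of LT, and its exact self-standardized sensitivity is at most $b$.

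## 5 Conclusions

For reversible diffusions with positive transition density and square integrable, nondegenerate scores, we solved Hampel's problem with the exact linearized bias as the constraint. The solution clips the time-symmetric part of the centered score. Under the conditions of Corollary 10, it strictly improves on the estimator that is optimal for a bound on the conditional influence function.

Apart from Section 3.3, the general results do not use that the state is one-dimensional. They therefore also cover reversible multivariate diffusions that satisfy the corresponding assumptions. They do not cover nonreversible diffusions, or estimators based on longer blocks of observations. Optimality refers to the neighborhoods of LT, and we make no optimality claim for the outlier models of Martin and Yohai (1986).

## APPENDIX A: Proofs

### Appendix A.1. Preliminaries

Let $\mathcal G$ be the space of square integrable functions of the form $\delta g$ with $g$ Borel. Scalar identities are applied componentwise. We use three facts.

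*(F1) Symmetry.* Since $P$ is symmetric, symmetric and antisymmetric functions are orthogonal. As $2v_0=(v_0+v_1)-\delta v$, a square integrable $\chi$ is a MEF if and only if
$$E[\chi^s(v_0+v_1)]=E[\chi^a\,\delta v] \tag{A.1}$$
for all bounded scalar $v$.

*(F2) Truncation.* If $v^{[n]}$ is the truncation of $v$ at $\pm n$, then $|\delta v^{[n]}|\le|\delta v|$. Dominated convergence gives the following.

- The functions $\delta v$ with $v$ bounded are dense in $\mathcal G$.
- If $\chi$ is a MEF and $\chi^s$ is bounded, then (A.1) holds for all integrable $v$ with $\|\delta v\|<\infty$.
- If $\nu\in\mathcal M$ and $\delta v\in L_1(\nu)$, then $\int\delta v\,d\nu=0$.

By Fatou's lemma, Assumption 2 (I.) also extends to the components of functions in $\mathcal D$. Under that assumption, $\mathcal D=L_2(\mu)$.

*(F3) Closedness.* Suppose that $\delta g_n\to w$ in $L_2(P)$. Along a subsequence, convergence holds $P$-almost surely. It then holds $\mu\otimes\mu$-almost surely, because the two measures are equivalent. By Fubini's theorem there is a point $x_*$ such that $g_n-g_n(x_*)\to w(x_*,\cdot)$ $\mu$-almost everywhere. Thus $w=\delta w(x_*,\cdot)$, and $\mathcal G$ is closed.

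If, in addition, $g_n$ is bounded in $L_1(\mu)$, Fatou's lemma shows that $g_n(x_*)$ is bounded along this subsequence. A further subsequence of $g_n$ then converges almost everywhere to some $g\in\mathcal D$ with $\delta g=w$. Finally, $\delta g=0$ almost surely only if $g$ is almost surely constant.

### Appendix A.2. Proof of Proposition 4

We argue componentwise, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(\mu)$.

(I.) By (A.1), $k+\delta g$ is a MEF if and only if $\delta g\in\mathcal G$ and
$$E[(k^a+\delta g)\,\delta v]=2\langle u,v\rangle\qquad\text{for all bounded }v .$$
By (F2), (F3) and the Riesz theorem, there is at most one solution $\delta g$. A solution exists if and only if $|\langle u,v\rangle|\le c\|\delta v\|$ for some $c$ and all bounded $v$.

Now $\|\delta v\|^2=2\langle v,(I-T)v\rangle$. The operator $T$ has its spectrum in $[0,1]$, since it is the square of the self-adjoint transition operator for the step $\Delta/2$. Let $\pi_u$ be the spectral measure of $u$. The inequality above holds for some $c$ if and only if $\int(1-\lambda)^{-1}\pi_u(d\lambda)<\infty$, which is (2.2).

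The sums of $k$ and $k^c$ differ by $g(X_n)-g(X_0)$, which is bounded in probability. The chain is ergodic because its transition density is positive. The central limit theorem for stationary ergodic martingale differences completes the proof of (I.).

(II.) Time reversal preserves the sum of the $k^s(X_{i-1},X_i)$ and changes the sign of the sum of the $k^a(X_{i-1},X_i)$. The two sums are therefore uncorrelated. The first has variance
$$n\|k^s\|^2+2\sum_{j=1}^{n-1}(n-j)\langle u,T^{j-1}u\rangle .$$
All terms are nonnegative, so this expression divided by $n$ diverges when the series does. □

### Appendix A.3. Proof of Proposition 5

(I.) The law that puts mass $1/2$ on each of $(x,y)$ and $(y,x)$ belongs to $\mathcal M$, and it integrates both $k$ and $k^s$ to $k^s(x,y)$. This proves $\gamma(k)\ge\sup|k^s|=\gamma(k^s)$. If $k^a=\delta g$ and $k^s$ is bounded, (F2) gives $\int k\,d\nu=\int k^sd\nu$ whenever $k\in L_1(\nu)$. If $k^s$ is unbounded, both sensitivities are infinite.

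(II.) Since $L$ is symmetric, $k^s$ is an IF. Let $w$ be the residual of the orthogonal projection of $k^a$ on $\mathcal G$. It is antisymmetric and orthogonal to $\mathcal G$, hence a MEF by (A.1). Thus $k^c-w$ is a MEF that differs from $k^s$ by an element of $\mathcal G$. It is the conditional version of $k^s$, and it is orthogonal to $w$. Therefore $V_k=V_{k^s}+E[ww']$. □

### Appendix A.4. Proof of Proposition 6

We use the linear change of variables $(A,\tau)\mapsto(A,g)$ in (3.2), and write $f:=h_b(z^s)$, so that $\psi=f+\delta g$. Let $\mathcal B$ be the convex set of MEFs $\chi$ with $|\chi^s|\le b$ almost surely.

*Step 1. Two consequences of (3.3).* Suppose that $g\in\mathcal D$ and that (3.3) holds. We claim that
$$E[(A\ell-\psi)'(\chi-\psi)]\le0\qquad\text{for all }\chi\in\mathcal B, \tag{A.2}$$
$$E[\psi\ell']A'=E[f\,z^{s\prime}]+E[\delta g\,\delta g']\ \ge\ E[\psi\psi']. \tag{A.3}$$

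Let $\eta:=\chi-\psi$. This is a MEF with bounded symmetric part $\eta^s=\chi^s-f$. Since $\eta$ is orthogonal to $\zeta_0$ and $L$ is symmetric,
$$E[(A\ell)'\eta]=E[(AL)'\eta^s].$$
By (A.1) and (F2),
$$E[\psi'\eta]=E[f'\eta^s]+E[\delta g'\eta^a]=E[(f+g_0+g_1)'\eta^s].$$
The left side of (A.2) thus equals $E[(z^s-f)'(\chi^s-f)]$. The integrand is nonpositive, because $f$ is the projection of $z^s$ on the ball of radius $b$ and $\chi^s$ lies in that ball. This proves (A.2).

In the same way, $E[\psi\ell']A'=E[f(AL)']$, and (A.1) with $\chi=\psi$ gives
$$E[f(g_0+g_1)']=E[\delta g\,\delta g']. \tag{A.4}$$
This proves the equality in (A.3). For the inequality, note that $fz^{s\prime}=\max(1,|z^s|/b)ff'$ and $E[\psi\psi']=E[ff']+E[\delta g\,\delta g']$.

*Step 2. Proof of (III.).* Equations (3.3) and (3.4) show that $\psi$ is an IF and a MEF. Its symmetric part is $f$ and its antisymmetric part is $\delta g$. Proposition 5 (I.) gives $\gamma(\psi)=\gamma(f)\le b$.

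Let $k\in\mathcal K$ satisfy $\gamma(k)\le b$. Since $(k^c)^s=k^s$, Proposition 5 (I.) shows that $k^c\in\mathcal B$. Moreover, $E[k^c\ell']=E[kL']=I_p$, so $E[(A\ell)'(k^c-\psi)]=0$. By (A.2), $E[\psi'(k^c-\psi)]\ge0$. Expanding $\|k^c\|^2=\|\psi+(k^c-\psi)\|^2$ gives (3.5).

Finally, the trace of (A.3) reads $\mathrm{tr}A=E[f'z^s]+\|\delta g\|^2$, while $\rho_b(z^s)=f'z^s-\frac12|f|^2$. Hence $\Gamma=-\frac12\|f\|^2-\frac12\|\delta g\|^2=-\frac12\mathrm{tr}V_\psi$.

*Step 3. Minimizing sequences have bounded $A$.* Let $b>b_0$. Since $\rho_b(w)\ge b|w|-b^2/2$,
$$bE|AL-g_0-g_1|+\tfrac12\|\delta g\|^2\le\Gamma+\mathrm{tr}A+b^2/2. \tag{A.5}$$
The identity $2g_0=AL-z^s-\delta g$ gives
$$2E|g_0|\le E|AL|+E|AL-g_0-g_1|+\|\delta g\|. \tag{A.6}$$

Since $\Gamma$ vanishes at the origin, there is a minimizing sequence $(A_n,g_n)$ with $\Gamma\le0$. Suppose that the Frobenius norms $t_n$ of $A_n$ tend to infinity along a subsequence. We may assume that $A_n/t_n\to\bar A\ne0$. By (A.5) and (A.6), $\delta g_n/t_n\to0$ in $L_2(P)$ and $g_n/t_n$ is bounded in $L_1(\mu)$. By (F3), a subsequence of $g_n/t_n$ converges almost everywhere to a constant $c$. Divide (A.5) by $t_n$ and apply Fatou's lemma:
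$$bE|\bar AL-2c|\le\mathrm{tr}\bar A\le b_0E|\bar AL-2c| .$$
The expectation is positive, so this contradicts $b>b_0$. Hence $A_n$ is bounded.

*Step 4. Proof of (II.).* By (A.5) and (A.6), $\delta g_n$ is bounded in $L_2(P)$ and $g_n$ is bounded in $L_1(\mu)$. By Mazur's lemma, we can pass to convex combinations of the tails of a subsequence so that $A_n\to A$ and $\delta g_n$ converges in $L_2(P)$. The new sequence is still minimizing, because $\Gamma$ is convex. By (F3), a subsequence of $g_n$ converges almost everywhere to some $g\in\mathcal D$, with $\delta g_n\to\delta g$. Since $\rho_b\ge0$, Fatou's lemma shows that $(A,g)$ is a minimizer.

The gradient of $\rho_b$ is bounded, so we can differentiate under the expectation at any minimizer. Varying $g$ in a bounded direction $v$ gives $E[f'(v_0+v_1)]=E[\delta g'\delta v]$. By (F1), this is (3.3). Varying $A$ gives $E[fL']=I_p$. Since $E[\psi\ell']=E[\psi L']=E[fL']$, this is (3.4).

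The same argument applies when $A$ is held fixed and $\Gamma$ is minimized over $g$ alone. It shows that (3.3) has a solution for every $A$ and every $b>0$.

*Step 5. Proof of (I.).* For $k\in\mathcal K$ and any $(A,a)$, Proposition 5 (I.) gives
$$\mathrm{tr}A=E[k^{s\prime}(AL-a)]\le\gamma(k)\,E|AL-a|. \tag{A.7}$$
Thus $\gamma(k)\ge b_0$. By (II.) and (III.), every $b>b_0$ bounds the sensitivity of some element of $\mathcal K$. □

### Appendix A.5. Proof of Proposition 7

(I.) For each $A$, let $\psi_A$ be the function (3.1) associated with a solution of (3.3), which exists by Step 4 above. By (A.2), $\psi_A$ is the projection of $A\ell$ on $\mathcal B$. It is therefore unique and continuous in $A$, as an element of $L_2(P)$. For symmetric matrices $H$, put
$$F(H):=E[\psi_{e^H}\psi_{e^H}']-I_p .$$
By Brouwer's theorem, $F$ has a zero if $\mathrm{tr}(HF(H))>0$ on some sphere centered at the origin.

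We first record two bounds, valid for every $A$ and every unit vector $u$. Since $Ef=0$, (A.4) and Assumption 2 (I.) give $\|u'\delta g\|^2\le2\sqrt C\,\|u'f\|\,\|u'\delta g\|$. Consequently,
$$\|u'\psi_A\|^2\le(1+4C)\|u'f\|^2\le(1+4C)b^2,\qquad \mathrm{Var}_\mu(u'g)\le4C^2b^2. \tag{A.8}$$
The equality in (A.3), together with $E[\psi\ell']A'=E[f(AL)']$, gives
$$E\big[(u'f)^2\max(1,|z^s|/b)\big]\le b\,E|u'AL|. \tag{A.9}$$

Suppose now that $\mathrm{tr}(H_nF(H_n))\le0$ for a sequence whose Frobenius norms $t_n$ tend to infinity. Let $\lambda_{n1}\ge\dots\ge\lambda_{np}$ be the eigenvalues of $H_n$, with orthonormal eigenvectors $u_{nj}$. Along a subsequence, $\lambda_{nj}/t_n\to\lambda_j$ and $u_{nj}\to u_j$, where $\sum_j\lambda_j^2=1$. Write $\psi_n$, $f_n$ and $z_n$ for the functions associated with $A=e^{H_n}$. By (A.8),
$$t_n^{-1}\mathrm{tr}(H_nF(H_n))=\sum_j\lambda_j\big(\|u_{nj}'\psi_n\|^2-1\big)+o(1). \tag{A.10}$$

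*Case $\lambda_1\le0$.* If $\lambda_j<0$, then (A.9) gives $\|u_{nj}'f_n\|^2\le be^{\lambda_{nj}}E|L|\to0$. By (A.8), $\|u_{nj}'\psi_n\|\to0$. Thus (A.10) tends to $\sum_j|\lambda_j|>0$, a contradiction.

*Case $\lambda_1>0$.* Let $Y_n:=e^{-\lambda_{n1}}|z_n^s|$. By (3.2) and the variance bound in (A.8), there are constants $c_n$ such that
$$Y_n\ge|u_1'L-c_n|-o_P(1).$$
By Assumption 2 (II.), $\sup_cP(|u_1'L-c|\le t)\to0$ as $t\downarrow0$. Hence
$$\lim_{t\downarrow0}\ \limsup_n P(Y_n\le t)=0 .$$
In particular, $|f_n|=b$ with probability tending to one, and $\liminf\|\psi_n\|^2\ge b^2$.

If $\lambda_j<\lambda_1$, then (A.9) gives
$$E[(u_{nj}'f_n)^2Y_n]\le b^2e^{\lambda_{nj}-\lambda_{n1}}E|L|\to0 .$$
So $u_{nj}'f_n\to0$ in probability, and also in $L_2(P)$ because it is bounded. By (A.8), $\|u_{nj}'\psi_n\|\to0$. The lower limit of (A.10) is therefore at least
$$\lambda_1b^2-\sum_j\lambda_j\ge\lambda_1(b^2-p)>0,$$
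again a contradiction. This proves (I.).

(II.) By (A.3) and (3.6), $DA'\ge I_p$, so $D$ is nonsingular. We have $\bar V^{-1}=D'D$. For the parameter $D\theta$, the score is $D'^{-1}\ell$, and $\psi$ solves (3.3) and (3.4) with the matrix $AD'$. The claim is Proposition 6 (III.) for this parameter.

(III.) If $V_k\le\bar V$, then $\gamma_{\bar V^{-1}}(k)\le\gamma^*(k)\le b$ and $\mathrm{tr}(V_k\bar V^{-1})\le p$. The uniqueness in (II.) gives $k^c=\bar k$. □

### Appendix A.6. Proof of Proposition 9

By (3.4), $E[\psi\psi']$ is positive definite. By (A.3), $A$ is then nonsingular.

Suppose that $|\psi|=|f+\delta g|\le b$ almost surely. Exchanging the two arguments gives $|f-\delta g|\le b$. By the parallelogram law, $|f|^2+|\delta g|^2\le b^2$. Hence $\delta g=0$ on $\{|f|=b\}$. On $\{|f|<b\}$ we have $f=z^s$, so $\psi=z$ and $|z|\le b$. It follows that
$$\delta g=0\quad\text{almost surely on }\{|A\ell-\tau_0|>b\}.$$

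By Assumption 8 (I.), for almost every $x$, this set contains $(x,y)$ for all $y$ close enough to the endpoint. By Fubini's theorem, for almost every $x$ we have $g(y)=g(x)$ for almost all $y$ in a neighborhood of the endpoint. Any two such neighborhoods overlap in a set of positive measure. Thus $g$ is almost everywhere equal to a constant $c$.

Consequently $z^a=0$, $\psi=h_b(A\ell-\tau_0)$ and $\tau=2c-A\zeta$. By (3.3), for almost every $x$, the vector $\tau(x)$ minimizes the convex function $t\mapsto E[\rho_b(A\ell-t)|X_0=x]$. Compare with $t=0$ and use $b|w|-b^2/2\le\rho_b(w)\le b|w|$ to obtain
$$|2c-A\zeta(x)|\le2E[\,|A\ell|\,\big|X_0=x]+b/2 .$$
Since $A$ is nonsingular, this contradicts Assumption 8 (II.).

For the last assertion, $|k^c|\le b$ implies $k^c\in\mathcal B$ and $\|k^c-\psi\|>0$. The proof of (3.5) uses only $k^c\in\mathcal B$ and the normalization of $k$, so the inequality is strict. □

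### Appendix A.7. Proof of Corollary 10

The assumptions are invariant under linear changes of the parameter.

(I.) We may take $V_k=I_p$. Then $|k|\le b$, $\|k\|^2=p$ and $b\ge\gamma(k)\ge b_0$.

Suppose that $b=b_0$. Then equality holds in (A.7) for a pair $(A,a)$ that attains $b_0$. This $A$ is nonzero, so $AL\ne a$ almost surely by Assumption 2 (II.). Equality therefore forces $|k^s|=b$ almost surely. This gives $p=\|k\|^2\ge b^2$, which is false.

Thus $b>b_0$. Propositions 6 and 9 give the claim with $\tilde k=\psi$.

(II.) Since $\gamma^*(k)\le b$, Proposition 7 (III.) shows that $V_k\le\bar V$ would imply $k=\bar k$. The function $\psi$ in Proposition 7 would then be bounded by $b$ almost surely. But it solves (3.3) and (3.4) for the parameter $D\theta$, which contradicts Proposition 9. □

### Appendix A.8. Proof of Proposition 12

By (F2), $\mathcal D=L_2(\mu)$, so $\|z\|<\infty$. The functions $A\ell-\tau_0$ form a closed subspace $\mathcal Z$ of $L_2(P)$. The two terms are orthogonal, and $\mathrm{tr}A=E[(A\ell-\tau_0)'\mathcal I^{-1}\ell]$.

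The functional
$$\Phi(w):=E\big[\rho_b(w^s)+\tfrac12|w^a|^2\big]$$
is convex on $L_2(P)$. Its gradient $\Psi(w)=h_b(w^s)+w^a$ is 1-Lipschitz. Regard $\Gamma$ as a function on $\mathcal Z$. Its gradient at $z^{(j)}$ is the projection of $\psi^{(j)}-\mathcal I^{-1}\ell$ on $\mathcal Z$, namely
$$G_j=\big(E[\psi^{(j)}\ell']-I_p\big)\mathcal I^{-1}\ell+E[\psi^{(j)}|X_0].$$
The algorithm is therefore the gradient method $z^{(j+1)}=z^{(j)}-G_j$, and we follow its standard analysis (Nesterov, 2004).

The Lipschitz bound gives $\Gamma(z^{(j+1)})\le\Gamma(z^{(j)})-\frac12\|G_j\|^2$. Convexity gives $\Gamma(z^{(j)})\le\Gamma(z)+E[G_j'(z^{(j)}-z)]$. Together they yield
$$\Gamma(z^{(j+1)})-\Gamma(z)\le\tfrac12\big(\|z^{(j)}-z\|^2-\|z^{(j+1)}-z\|^2\big).$$
Summing, and using that $\Gamma(z^{(j)})$ is nonincreasing, we obtain
$$\Gamma(z^{(j)})-\Gamma(z)\le\|z^{(0)}-z\|^2/(2j).$$

Finally, $w\mapsto\Phi(w)-E[\psi'w]$ is minimized over $L_2(P)$ at $z$. By (3.3) and (3.4), it agrees with $\Gamma$ on $\mathcal Z$. A unit gradient step from $z^{(j)}$ lowers it by at least $\frac12\|\psi^{(j)}-\psi\|^2$. Hence $\frac12\|\psi^{(j)}-\psi\|^2\le\Gamma(z^{(j)})-\Gamma(z)$. □
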